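# The quality of fixpoints in unsupervised classification: dimension-free bounds for log-concave distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how good the local optima of k-means clustering are when the underlying distribution is log-concave. Suppose that a locally optimal partition needs n of its classes to cover probability 1−δ. We prove that its loss is at most $C\delta^{-C}$ times that of the best partition into n classes. Here C is an absolute constant, independent of the distribution, the dimension and the number of classes. For normal distributions the partition also retains a fraction $c\delta^3$ of the information attainable with n classes. The loss bound extends to the f-information of Pötzelberger and Strasser, for smooth uniformly convex f and positive Lipschitz densities on convex bodies, with constants depending on one regularity parameter. The main tool is an equalization theorem valid for all fixpoints, stable or not. Bounds in terms of the nominal number of classes are proved only under additional conditions.

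*AMS subject classifications.* Primary: 62H30, secondary: 94A34, 52A40

*Key words and phrases:* vector quantization, fixpoint algorithm, local optimum, log-concave distribution, distortion-rate function

## 1 Introduction

### 1.1 Some background

A partition $\mathcal B=(B_1,\dots,B_m)$ of $\mathbb R^d$ compresses a random vector X with distribution P to a class label. Pötzelberger and Strasser, [22], measure what is preserved by the f-information
$$I_f(\mathcal B)=\sum_j P(B_j)\,f\big(E(X|B_j)\big),$$
where f is convex. They show that maximizing $I_f$ is equivalent to maximizing
$$F_m(\boldsymbol a)=\int\max_j\big(a_j'X-f^c(a_j)\big)\,dP,$$
where $f^c$ is the conjugate of f. They also give a fixpoint algorithm which increases $F_m$. For $f(x)=\|x\|^2/2$ this is the k-means method, or Lloyd's algorithm. The general case is now known as Bregman clustering, [4].

### 1.2 How the problem arises

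The algorithm delivers a fixpoint, which need not be an optimum. The authors of [22] point out that a theory for the quality of these fixpoints is missing. Their experiments suggest that unimodal distributions behave well and that multimodal ones may not.

On the line there is a classical explanation. For a log-concave density the k-means problem has only one fixpoint of each size (Trushkin, [25]). In higher dimensions uniqueness fails, and even the uniform distribution on a square has arbitrarily bad fixpoints (Example (3.2)). The fixpoints of that example are unstable, however. This suggests the following question.

(1.1) PROBLEM: *Is a locally optimal partition of a log-concave distribution always an efficient compression, uniformly in the distribution and in the dimension?*

### 1.3 Overview of the results

We give an affirmative answer when a partition is charged for the classes which it uses effectively. Let $m_\delta$ be the least number of classes that cover probability $1-\delta$. For log-concave P and quadratic f we prove the following, with absolute constants.

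1. At every fixpoint, the mean loss within a class is comparable to the overall loss, except on classes of small total probability (Theorem (2.4)).
2. At every local optimum, the loss is at most $C\delta^{-C}$ times the optimal loss for $m_\delta$ classes. The same holds with Shannon's lower bound at rate $\log m_\delta$ in place of the optimal loss (Theorem (2.6)).
3. Every local optimum explains at least $c\delta^3$ times the variance of the first $\lceil\log m_\delta\rceil$ principal components. For normal P this is the optimal order (Theorem (2.8)).

The second assertion is informative for fine partitions and the third for coarse partitions in high dimension. Both use only that no single prototype can be improved by a small displacement. All three are proved for a wider class of pairs $(P,f)$, described in (2.1), with constants depending on one parameter.

### 1.4 Relations to the literature

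For arbitrary data, local optima of k-means can be arbitrarily bad. Kanungo et al., [13], obtain a constant factor by allowing a prototype to jump to a distant position. The comparisons of cell sizes by Gruber, [12], Graf, Luschgy and Pagès, [11], and Choksi and Lu, [8], concern global optima and likewise rely on removing and inserting points. Such moves are not available at a local optimum.

Luschgy and Pagès, [16], establish qualitative properties of local optima. Portales, Cazelles and Pauwels, [21], prove convergence of Lloyd's algorithm for subanalytic densities with compact convex support, without bounding the loss of the limit. Boutoille and Pagès, [7], treat one-dimensional uniqueness for Bregman divergences.

The closest quantitative work known to us is by Mérigot, Santambrogio and Sarrazin, [20]. They force all classes to have equal probability and assume compact support. If the prototypes are separated by a multiple of $m^{-1/d}$, one iteration gives a loss of order $m^{-1/d}$, with a constant depending on the dimension and the diameter. The optimal order for a fixed density is $m^{-2/d}$. We assume neither equal probabilities nor separation, and for quadratic f the support may be unbounded.

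Several ideas in the proofs have known sources. We deform partitions by additive weights as in Aurenhammer, Hoffmann and Aronov, [1], and we use McCann's displacement interpolation, [19]. The equalization theorem is modelled on the reverse Hölder inequalities of Fabes and Stroock, [9], and on Serre's use of optimal transport for divergence-free tensors, [24]. Its last step follows Gehring, [10]. The comparison of log-concave sources with normal ones is in the spirit of [5] and [18].

**Some practical remarks**

The numbers $m_\delta$ can be read off from the class probabilities. Our bounds therefore apply to a computed local optimum however it was started. They concern the distribution P itself and not an empirical distribution, and we do not prove that the iteration converges.

We also do not prove that $m_\delta$ can always be replaced by m. A local optimum might waste most of its prototypes on classes of negligible total probability. The results show that this is the only way in which its loss can be far from optimal. Section 2.3 gives two conditions which exclude it.

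### 1.5 The organization of the paper

Section 2 states the results and section 3 discusses examples. All proofs are in section 4. The facts on log-concave measures which we quote are listed in section 5.

## 2 Detailed results

### 2.1 Assumptions and fixpoints

(2.1) ASSUMPTION *The set $\Omega\subseteq\mathbb R^d$ is open and convex, and $K\ge0$.*

1. *P has a density $e^{\chi}q$ on Ω. Here q is a log-concave probability density, positive on Ω and zero elsewhere, and*
$$|\chi(x+s(y-x))-\chi(x)|\le Ks\qquad(x,y\in\Omega,\ 0\le s\le1).$$
2. *The convex function f is of class $C^3$ on Ω, its Hessian is positive definite, and*
$$|f'''(x)[w,w,y-z]|\le K\,w'f''(x)w\qquad(x,y,z\in\Omega,\ w\in\mathbb R^d).$$

The case $K=0$ is k-means clustering for an arbitrary log-concave density. **Throughout, c, C and α denote positive constants depending only on K.** The values of c and C may change from line to line.

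Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $f''(EX)\,\mathrm{Cov}(X)$, and put $\Lambda_n=\sum_{i\le \min(n,d)}\lambda_i$. The Bregman divergence of f is
$$\Delta(x,y)=f(x)-f(y)-\nabla f(y)'(x-y).\tag{2.2}$$

(2.3) DEFINITION *Let $\mu_1,\dots,\mu_m\in\Omega$ be distinct, let $a_j=\nabla f(\mu_j)$, and let*
$$B_j=\{x\in\Omega:\Delta(x,\mu_j)\le\Delta(x,\mu_i)\text{ for all }i\}.$$
*We call $\mathcal B$ a fixpoint if $\mu_j=E(X|B_j)$ for all j. A fixpoint is stable if each $a_j$ is a local maximum of $F_m$ when the other components are held fixed.*

The sets $B_j$ are convex and overlap only in null sets. Every non-degenerate local maximum of $F_m$ with distinct components is a stable fixpoint. So is every fixpoint which attracts a neighbourhood, since the algorithm increases $F_m$.

For a fixpoint we write
$$p_j=P(B_j),\qquad \nu_j=\int_{B_j}\Delta(x,\mu_j)\,dP,\qquad s_j=\nu_j/p_j.$$
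Its *loss* and its *gain* are
$$L=Ef(X)-I_f(\mathcal B)=\sum_j\nu_j,\qquad J=I_f(\mathcal B)-f(EX).$$
Let $L_n^*$ be the smallest loss and $J_n^*$ the largest gain among all partitions into at most n classes.

### 2.2 The basic theorems

The first theorem does not require stability.

(2.4) THEOREM *(Equalization theorem) Under (2.1), every fixpoint satisfies*
$$\sum_jp_j\frac{s_j}{L}\log\frac{s_j}{L}\le C\qquad\text{and}\qquad\sum_jp_j\Big(\frac L{s_j}\Big)^{\alpha}\le C .$$

The fixpoint equations couple only neighbouring classes. The theorem says that they nevertheless prevent one substantial part of the distribution from being resolved much more accurately than another.

(2.5) DEFINITION *For $0<\delta<1$, the effective size $m_\delta$ of $\mathcal B$ is the least number of classes with total probability at least $1-\delta$.*

Our benchmark is the distortion-rate function
$$D_f(R)=\inf\big\{Ef(X)-Ef\big(E(X|Y)\big):\ I(X;Y)\le R\big\},$$
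where $I(X;Y)$ is the mutual information and logarithms are natural. Since Y may be a class label, we have $D_f(\log n)\le L_n^*$.

(2.6) THEOREM *(Loss theorem) Under (2.1), every stable fixpoint satisfies*
$$L\le C\delta^{-C}D_f(\log m_\delta)\le C\delta^{-C}L^*_{m_\delta}\qquad(0<\delta<1).$$

There is a version in terms of the entropy $H=-\sum p_j\log p_j$. Every partition satisfies $L\ge D_f(H)$.

(2.7) COROLLARY *Under (2.1), every stable fixpoint satisfies*
$$\min(L,d\lambda_d)\le C\,D_f(H)\qquad\text{and}\qquad L\le Cd^{\,C}D_f(H).$$
*In particular, $L\le C\,D_f(H)$ if $\lambda_1=\lambda_d$ or if $L\le d\lambda_d$.*

When the dimension is large compared with $\log m$, all partitions may lose most of the information. Then the gain is the relevant quantity.

(2.8) THEOREM *(Gain theorem) Under (2.1), every stable fixpoint satisfies*
$$J\ge c\,\delta^3\Lambda_{\lceil\log m_\delta\rceil}\qquad(0<\delta<1).$$
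*If P is normal and f is quadratic, then $J\ge c\,\delta^3J^*_{m_\delta}$.*

### 2.3 Partitions of a prescribed size

The first way of returning to the nominal size is to inspect the class probabilities.

(2.9) COROLLARY *Assume (2.1) and let $0<\delta<1$. If at least half of the m classes of a stable fixpoint have probability at least $\delta/m$, then $L\le C\delta^{-C}L_m^*$.*

The second way extends a step of the algorithm in [22], where a null class is dropped and another class is split. An *exchange* consists of splitting one class into two sets and then uniting two of the resulting $m+1$ sets. Such moves go back to the ISODATA method, [2].

(2.10) THEOREM *Assume (2.1). If no exchange increases the f-information of a stable fixpoint with m classes, then*
$$L\le C\,D_f(\log m)\le C\,L_m^*\qquad\text{and}\qquad J\ge c\,\Lambda_{\lceil\log m\rceil}.$$

## 3 Examples

(3.1) EXAMPLE For quadratic f, the value $K=0$ covers all nonsingular normal distributions, all products of exponential or logistic distributions, and the uniform distributions on all convex bodies.

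If Ω is bounded, part 1 of (2.1) holds for every density whose logarithm is Lipschitz. One takes q uniform, and K equal to the Lipschitz constant times the diameter. Part 2 holds for some K whenever f is $C^3$ with positive definite Hessian near $\overline\Omega$. This includes the functions $\sqrt{1+\|x\|^2}$ and $2\log\cosh(\|x\|/2)$ of [22]. The norm and Huber's function have degenerate Hessians and are not covered.

(3.2) EXAMPLE Stability cannot be omitted from Theorem (2.6). Let P be uniform on the unit square and $f=\|\cdot\|^2/2$. The partition into m parallel strips of equal width is a fixpoint (cf. [20], Remark 2). It has $m_\delta\ge(1-\delta)m$ and $L\ge1/24$.

(3.3) EXAMPLE The Lipschitz condition in (2.1) cannot be weakened to a Hölder condition of order $\beta<1$, even for $d=1$ and $f(x)=x^2/2$.

Let $m=N+\lceil N^{1/\beta}\rceil$, $g_0=1$, and $g_j=\min(j,N)^{-1/\beta}$ for $j\ge1$. Put
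$$\mu_{j+1}=\mu_j+g_j,\qquad B_j=[\mu_j-g_{j-1}/2,\ \mu_j+g_j/2].$$
The total length lies between 1 and a constant depending on β. Start with density 1, and add over each interval $[\mu_j,\mu_j+g_j/2]$ a symmetric tent of height $2(g_{j-1}^2/g_j^2-1)$. This makes $\mu_j$ the mean of $B_j$. The heights are $O(1/j)=O(g_j^\beta)$ for $j\le N$ and vanish for $j>N$. Hence the densities are bounded above and below and are β-Hölder, uniformly in N.

Before normalization of the density, the second derivative of the loss with respect to the prototypes, in a direction $\xi\ne0$, is
$$\sum_jp_j\xi_j^2-\sum_{j<m}\frac{g_j}4(\xi_j+\xi_{j+1})^2\ \ge\ \frac{\xi_1^2}2+\sum_{j<m}\frac{g_j}4(\xi_j-\xi_{j+1})^2>0 .$$
So we have a strict local optimum. The first class keeps L bounded away from zero. The last $m-N$ classes have equal probabilities, whose sum is bounded away from zero. For small fixed δ it follows that $m_\delta\to\infty$ and $L/L^*_{m_\delta}\to\infty$ as $N\to\infty$.

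## 4 Proofs

The assumptions and assertions are invariant under affine changes of coordinates. We may therefore assume that $EX=0$, $f''(0)=I$ and $\mathrm{Cov}(X)=\mathrm{diag}(\lambda_i)$. Let Q be the distribution with density q. From (2.1) we obtain
$$e^{-K}Q\le P\le e^KQ,\qquad e^{-K}I\le f''\le e^KI,\qquad c\|x-y\|^2\le\Delta(x,y)\le C\|x-y\|^2.\tag{4.1}$$
We use these comparisons without further mention. They give $L\le C\Lambda_d$ and
$$\sum_jp_j\|\mu_j\|^2\le C\sum_jp_j\Delta(\mu_j,0)=CJ.$$

Let $\mathcal B$ be a fixpoint. The functions $\ell_j=f-\Delta(\cdot,\mu_j)$ are affine, namely $\ell_j(x)=a_j'x-f^c(a_j)$. Let $\Sigma_j$ be the covariance matrix of $P(\cdot|B_j)$, and let $\sigma_j$ be its largest eigenvalue.

(4.2) LEMMA *There is $c_0>0$, depending only on K, with the following property. If e is a unit vector, $z=e'(x-\mu_j)$ and $\sigma=e'\Sigma_je$, then for both signs*
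$$P\big(\pm z\ge c_0\sqrt\sigma\ \big|\ B_j\big)\ge c_0^2 .$$

*Proof:* The distribution $Q(\cdot|B_j)$ is log-concave. Since $E(z|B_j)=0$, part 1 of (5.2) gives $E(z_\pm|B_j)=\frac12E(|z|\,|B_j)\ge2c_0\sqrt\sigma$. The event in question contributes at least $c_0\sqrt\sigma$ to this expectation. Now apply the Cauchy–Schwarz inequality. □

### 4.1 Deformations of a fixpoint

For weights $w\in[0,\infty)^m$ and $0\le s\le1$ define
$$B_j(s)=\{x\in\Omega:\Delta(x,\mu_j)+sw_j\le\Delta(x,\mu_i)+sw_i\text{ for all }i\}.$$
The defining inequalities are affine in $(s,x)$. Hence the set $\{(s,x):x\in B_j(s)\}$ is convex.

(4.3) LEMMA *Let $\kappa_j>0$ and $\sum\kappa_j\ge1$. There are weights such that $P(B_j(1))\le\kappa_j$ for all j, with equality whenever $w_j>0$.*

*Proof:* On $[0,\infty)^m$ consider
$$\Psi(w)=\int\min_j\big(\Delta(x,\mu_j)+w_j\big)\,dP-\sum_j\kappa_jw_j .$$
Subtracting $\min_jw_j$ from all weights does not decrease Ψ. On the set $\{\min_j w_j=0\}$ we have $\Psi\to-\infty$ at infinity. So a maximum exists. Ties are null sets, hence Ψ is differentiable with $\partial_j\Psi=P(B_j(1))-\kappa_j$. The assertion is the first order condition at the maximum. □

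Put
$$r_j=\frac{P(B_j(1))}{p_j},\qquad\nu_j(s)=\int_{B_j(s)}\Delta(x,\mu_j)\,dP,\qquad\dot\nu_j=\liminf_{s\downarrow0}\frac{\nu_j(s)-\nu_j}s .$$
The next lemma bounds the initial change of the loss of a class by the total change of its probability.

(4.4) LEMMA *Suppose that all $r_j>0$. There is $A\ge0$, depending only on K, such that:*

1. $\dot\nu_j\ge(\log r_j-A)\,\nu_j$ *for all j.*
2. *If $w_j=0$, then $r_j\ge1$ and $\dot\nu_j\ge c\,(1-1/r_j)^3\nu_j$.*
3. $\sum_j\dot\nu_j\le0$.

*Proof:* 1. Apply (5.3) to $V_0=B_j$, $V_1=B_j(1)$ and the matrix $f''(\mu_j)$. The map $T_s$ takes $B_j$ into $B_j(s)$. We have $Q(V_1)/Q(V_0)\ge e^{-2K}r_j$ and $\chi(T_sx)\ge\chi(x)-Ks$. Therefore
$$\nu_j(s)\ge(e^{-3K}r_j)^s\int_{B_j}\Delta(T_sx,\mu_j)\,dP .$$
Write $v=x-\mu_j$ and $\gamma=\nabla f(x)-\nabla f(\mu_j)$. By convexity,
$$\Delta(T_sx,\mu_j)\ge\Delta(x,\mu_j)-s\,\gamma'v+s\,\gamma'(Tx-\mu_j).$$
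Here $\gamma'v\le C\|v\|^2$. Taylor's formula gives
$$\gamma'(Tx-\mu_j)=v'f''(\mu_j)(Tx-\mu_j)+\int_0^1(1-t)\,f'''(\mu_j+tv)[v,v,Tx-\mu_j]\,dt ,$$
and by (2.1) the last integral is at least $-C\|v\|^2$. Since $\int_{B_j}v\,dP=0$, the monotonicity of T yields
$$\int_{B_j}v'f''(\mu_j)(Tx-\mu_j)\,dP=\frac1{2p_j}\int_{B_j}\!\int_{B_j}(x-y)'f''(\mu_j)(Tx-Ty)\,dP\,dP\ge0 .$$
Altogether $\nu_j(s)\ge(e^{-3K}r_j)^s(1-Cs)\nu_j$, which proves part 1.

2. If $w_j=0$, the sets $B_j(s)$ increase with s. Thus $r_j\ge1$ and
$$\nu_j(s)-\nu_j\ge c\int_{B_j(s)\setminus B_j}\|v\|^2\,dQ .$$
Let z be a coordinate of v. Put
$$M_\pm(s)=\int_{B_j(s)}z_\pm^2\,dQ,\qquad M=M_+(0)+M_-(0),\qquad\varepsilon=1-1/r_j.$$
The functions $M_\pm$ are nondecreasing. They are log-concave by (5.1), because $z_\pm^2$ is log-concave. Lemma (4.2) gives $M_\pm(0)\ge cM$.

Part 3 of (5.2), applied to $Q(\cdot|B_j(1))$, gives $\int_{B_j(1)\setminus B_j}z^2dQ\ge c\varepsilon^3M$. For one of the two signs we therefore have $M_\pm(1)\ge(1+c\varepsilon^3)M_\pm(0)$. For this sign, log-concavity implies
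$$M_\pm(s)\ge(1+c\varepsilon^3)^sM_\pm(0)\ge M_\pm(0)+c\,s\,\varepsilon^3M .$$
Summing over the coordinates proves part 2.

3. Let $u=\min_i\Delta(\cdot,\mu_i)$. On $B_j(s)$ we have $\Delta(\cdot,\mu_j)\le u+s\max_iw_i$, and on $B_j$ we have $\Delta(\cdot,\mu_j)=u$. Moreover $P(B_j(s)\setminus B_j)\to0$ as $s\to0$. Hence $\sum_j\nu_j(s)\le L+o(s)$. □

*Proof:* (of the Equalization theorem (2.4)) First apply Lemma (4.3) with $\kappa_j=\nu_j/L$. These numbers sum to one, so $r_j=s_j/L$ for all j. Parts 1 and 3 of Lemma (4.4) give $\sum\nu_j\log(s_j/L)\le AL$. This is the first assertion.

Let Z take the value $s_j/L$ with probability $p_j$. Then $EZ=1$ and $E(Z\log_+Z)\le A+1$. With $b=e^{4(A+1)}$, the event $\{Z>b\}$ contributes at most 1/4 to $EZ$. The event $\{Z<1/2\}$ contributes at most 1/2. Consequently $\Pr(Z\ge1/2)\ge1/(4b)$.

Now fix $0<t<L/2$. Let $S=\{j:s_j\le t\}$ and $\pi(t)=\sum_{j\in S}p_j$. Apply Lemma (4.3) with
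$$\kappa_j=p_j/2\quad(j\in S),\qquad\kappa_j=4b\,p_j\quad(j\notin S).$$
This is admissible because $1-\pi(t)\ge1/(4b)$.

A class with weight zero does not shrink. So $r_j=1/2$ for $j\in S$, while $y_j:=r_j-1$ lies in $[0,4b]$ for $j\notin S$. Conservation of probability gives
$$\sum_{j\notin S}y_jp_j=\pi(t)/2 .$$

For $j\notin S$ we claim that $\dot\nu_j\ge c\,y_j^3\nu_j$. If $w_j=0$, this follows from part 2 of Lemma (4.4). If $w_j>0$, then $r_j=4b$ and part 1 gives $\dot\nu_j\ge\nu_j$. For $j\in S$, part 1 gives $\dot\nu_j\ge-Ctp_j$. Thus part 3 yields
$$\sum_{j\notin S}y_j^3s_jp_j\le Ct\,\pi(t).$$
By Hölder's inequality,
$$\frac{\pi(t)}2\le\big(Ct\,\pi(t)\big)^{1/3}\Big(\sum_{j\notin S}p_js_j^{-1/2}\Big)^{2/3},$$
and therefore
$$\pi(t)\le C\sqrt t\sum_{s_j>t}p_js_j^{-1/2}\qquad(0<t<L/2).\tag{4.5}$$
Let $0<\alpha<1/2$. Multiply (4.5) by $\alpha t^{-\alpha-1}$ and integrate over $(0,L/2)$. The result is
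$$\sum_jp_js_j^{-\alpha}-(2/L)^\alpha\le\frac{C\alpha}{1/2-\alpha}\sum_jp_js_j^{-\alpha}.$$
Choosing α so that the coefficient on the right is at most 1/2 proves the second assertion. □

### 4.2 Consequences of stability

From now on $\mathcal B$ is stable. Define
$$G_j=\max_i\ell_i-\ell_j,\qquad U_j(\tau)=\{x\in\Omega:G_j(x)\le\tau\}.$$
The function $G_j$ is convex, $0\le G_j\le\Delta(\cdot,\mu_j)$, and $U_j(0)=B_j$. Stability limits the initial growth of $U_j(\tau)$, and log-concavity extends the bound to all τ.

(4.6) LEMMA *Let e be a unit eigenvector of $\Sigma_j$ for $\sigma_j$, and let $z=e'(x-\mu_j)$. For $\tau\ge0$, $0<h\le c_0\sqrt{\sigma_j}$ and both signs,*
$$Q\big(U_j(\tau)\cap\{\pm z\ge h\}\big)\le e^{C\tau/h^2}\,Q\big(B_j\cap\{\pm z\ge h\}\big).\tag{4.7}$$
*Moreover,*
$$P(U_j(\tau))\le C\,p_j\,e^{C\tau/\sigma_j}.\tag{4.8}$$

*Proof:* By symmetry we consider the plus sign. Replacing $a_j$ by $a_j+te$ changes $\ell_j$ to $\ell_j+tz-\omega(t)$, where
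$$\omega(t)=f^c(a_j+te)-f^c(a_j)-te'\mu_j\in[0,Ct^2]$$
for small $t>0$. On $B_j$, the integrand of $F_m$ increases by at least $tz-\omega(t)$. Outside $B_j$, it increases by $(tz-\omega(t)-G_j)_+$. Stability and $\int_{B_j}z\,dP=0$ therefore imply
$$\int_{\Omega\setminus B_j}\big(tz-\omega(t)-G_j\big)_+\,dP\le Ct^2p_j .$$

Put $N(\tau,h)=Q(U_j(\tau)\cap\{z\ge h\})$. For small t, the last integrand is at least $th/4$ wherever $z\ge h$ and $G_j\le th/4$. Taking $\tau=th/4$ we obtain
$$N(\tau,h)-N(0,h)\le C\tau p_j/h^2$$
for all sufficiently small τ. By Lemma (4.2), $N(0,h)\ge cp_j$. By (5.1), N is jointly log-concave. Thus $\log N(\cdot,h)$ is concave with initial slope at most $C/h^2$, which is (4.7).

With $h=c_0\sqrt{\sigma_j}/2$, log-concavity in the second variable gives
$$N(\tau,0)\le\frac{N(\tau,h)^2}{N(\tau,2h)}\le\frac{N(\tau,h)^2}{N(0,2h)}\le Cp_je^{C\tau/\sigma_j}.$$
Adding the estimates for the two signs proves (4.8). □

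(4.9) COROLLARY *If $p_j\le1/2$, then $\sigma_j\log(1/p_j)\le C\,(J+\|\mu_j\|^2)$.*

*Proof:* Let $g=\int G_j\,dP$. Then
$$g=I_f(\mathcal B)-\ell_j(0)=J+\Delta(0,\mu_j)\le C(J+\|\mu_j\|^2).$$
Markov's inequality gives $P(U_j(2g))\ge1/2$. By (4.8),
$$\log(1/p_j)\le C+Cg/\sigma_j .$$

It remains to show that $g\ge c\sigma_j$, and for this we may assume $g\le\sigma_j$. Then $p_j\ge c$, whence $\int z^2dQ\ge c\sigma_j$. By part 2 of (5.2) we can choose $h=c\sqrt{\sigma_j}\le c_0\sqrt{\sigma_j}$ such that $P(|z|<h)\le1/8$. The set
$$\big(U_j(8g)\setminus B_j\big)\cap\{|z|\ge h\}$$
has P-measure at least $1/2-1/8-1/8=1/4$. By (4.7), its Q-measure is at most $e^{Cg/h^2}-1$. Hence $g\ge ch^2$. □

*Proof:* (of the Gain theorem (2.8)) We may assume $m_\delta\ge2$. Let $n=\lceil\log m_\delta\rceil$, and let Π be the projection onto the first $\min(n,d)$ coordinates. Fewer than $m_\delta$ classes have $p_j>1/m_\delta$. So the union W of the remaining classes has $P(W)>\delta$. By part 3 of (5.2) and Corollary (4.9),
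$$c\,\delta^3\Lambda_n\le\int_W\|\Pi x\|^2dP\le\sum_{p_j\le1/m_\delta}p_j\big(\|\mu_j\|^2+n\sigma_j\big)\le C\sum_jp_j\big(J+\|\mu_j\|^2\big)\le CJ .$$

Now let P be normal and f quadratic, and let Y take at most $m_\delta$ values. Put $\rho_i=\mathrm{Var}\,E(X_i|Y)/\lambda_i\in[0,1]$. The coordinates of X are independent, so
$$n\ge I(X;Y)\ge\sum_iI(X_i;Y)\ge-\tfrac12\sum_i\log(1-\rho_i)\ge\tfrac12\sum_i\rho_i .$$
The gain of Y is therefore $\frac12\sum\lambda_i\rho_i\le\frac12\Lambda_{2n}\le\Lambda_n$. □

### 4.3 Comparison with the distortion-rate function

For $0<D<\Lambda_d$ define $\theta\in(0,\lambda_1)$ by $\sum_i\min(\lambda_i,\theta)=D$. Let $k=k(D)\ge1$ be the number of eigenvalues exceeding θ, and put
$$R_*(D)=\frac12\sum_{i\le k}\log\frac{\lambda_i}\theta .$$
This is the rate-distortion function of the normal distribution with the same covariance as P. We have $-dR_*/d\log D=D/(2\theta)\in[k/2,d/2]$, and k does not decrease as D decreases. Hence, for $0<t\le1$,
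$$R_*(D)+\frac{k(D)}2\log\frac1t\le R_*(tD)\le R_*(D)+\frac d2\log\frac1t .\tag{4.10}$$

(4.11) LEMMA *If $0\le R\le R_*(D)$, then $D_f(R)\ge cD$.*

*Proof:* Let $I(X;Y)\le R$ and $\epsilon_i=E(X_i-E(X_i|Y))^2$. Let S be a nonempty set of coordinates. The corresponding marginal of Q is log-concave, and its covariance is at least $e^{-K}\mathrm{Cov}(X_S)$. By (5.4), the density of $X_S$ under P is therefore bounded by $\prod_{i\in S}(C/\lambda_i)^{1/2}$. So the differential entropy of $X_S$ is at least $\frac12\sum_{S}\log(\lambda_i/C)$.

The conditional entropy of $X_S$ given Y is at most $\frac12\sum_S\log(2\pi e\,\epsilon_i)$. Subtracting and choosing the best S, we get
$$\sum_i\log_+\frac{\lambda_i}{C\epsilon_i}\le2R_*(D).$$
For all $y,\lambda>0$, elementary minimization in y shows that
$$y+\theta\log_+(\lambda/y)\ge\min(\lambda,\theta)+\theta\log_+(\lambda/\theta).$$
Take $y=C\epsilon_i$ and $\lambda=\lambda_i$, and sum over i. This gives $C\sum\epsilon_i\ge D$. Finally,
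$$Ef(X)-Ef(E(X|Y))=E\Delta(X,E(X|Y))\ge c\sum_i\epsilon_i.\qquad\Box$$

The next lemma combines equalization with stability.

(4.12) LEMMA *There are constants such that, for $0<\delta<1/8$, $D=c\delta^CL<\Lambda_d$ and $k=k(D)$, the classes satisfying*
$$\sigma_j\ge D/k\qquad\text{and}\qquad\log(1/p_j)\le R_*(D)+Ck+\log(1/\delta)$$
*have total probability at least $1-8\delta$.*

*Proof:* Let $t_j=\mathrm{tr}\,\Sigma_j$ and $\rho^2=D/\delta$. Since $t_j\ge cs_j$, Theorem (2.4) and Markov's inequality allow us to choose the constants in D so that the classes with $t_j<2\rho^2$ have total probability at most δ. Discard these classes.

Let $\Pi^\perp$ be the projection onto the last $d-k$ coordinates. We have $\sum_jp_j\,\mathrm{tr}(\Pi^\perp\Sigma_j)\le\sum_{i>k}\lambda_i\le D$. So the classes with $\mathrm{tr}(\Pi^\perp\Sigma_j)>\rho^2$ have total probability at most δ. Discard them too. The remaining classes satisfy
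$$\sigma_j\ge\frac{t_j-\rho^2}k\ge\frac{t_j}{2k}\ge\frac Dk .$$

With probability at least $1-2\delta$,
$$\sum_{i\le k}\frac{X_i^2}{\lambda_i}\le\frac k\delta\qquad\text{and}\qquad\|\Pi^\perp X\|^2\le\frac1\delta\sum_{i>k}\lambda_i .$$
The first inequality defines a k-dimensional ellipsoid containing the centred ball of radius $\sqrt{k\theta/\delta}$. By comparison of volumes, it can be covered by $N\le3^ke^{R_*(D)}$ balls of this radius. Thus N balls of radius ρ in $\mathbb R^d$ cover probability at least $1-2\delta$. Those among them which have probability less than $\delta/N$ cover at most δ. Writing $O(x,r)$ for the closed ball, we conclude that
$$W=\{x:P(O(x,2\rho))<\delta/N\}$$
has probability at most $3\delta$. Discard the classes with $P(W|B_j)\ge1/2$. Their total probability is at most $6\delta$.

By Markov's inequality, each remaining class contains a point $x\notin W$ with $\|x-\mu_j\|^2\le2t_j$. Since $4\rho^2\le2t_j$, we have $G_j\le\Delta(\cdot,\mu_j)\le Ct_j$ on $O(x,2\rho)\cap\Omega$. Now (4.8) gives
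$$\delta/N\le Cp_je^{Ct_j/\sigma_j}\le p_je^{Ck}.\qquad\Box$$

*Proof:* (of the Loss theorem (2.6)) By (4.10), the term $Ck+\log(1/\delta)$ in Lemma (4.12) is absorbed when D is replaced by $e^{-2C}\delta^2D$. Renaming $8\delta$ as δ, we obtain
$$\sum\big\{p_j:\ \log(1/p_j)>R_*(c\delta^CL)\big\}\le\delta\qquad(0<\delta<1).\tag{4.13}$$
At most $e^R$ classes satisfy $\log(1/p_j)\le R$. Hence $\log m_\delta\le R_*(c\delta^CL)$, and Lemma (4.11) proves the theorem. □

*Proof:* (of Corollary (2.7)) Inequality (4.13) bounds the quantiles of a random variable with expectation H. Therefore
$$H\le\int_0^1R_*(c\delta^CL)\,d\delta .$$
Let $L'=\min(L,d\lambda_d)$. Replacing L by $L'$ can only increase the integral. On $(0,d\lambda_d)$ the function $R_*$ is affine in $\log D$, and $\int_0^1\log\delta\,d\delta=-1$. So $H\le R_*(ce^{-C}L')$.

Next let $D=cd^{-C}L$. By (4.10),
$$H\le R_*(D)+\frac{Cd}2\int_0^{1/d}\log\frac1{\delta d}\;\mathrm d\delta=R_*(D)+\frac C2\le R_*(e^{-C}D).$$
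Lemma (4.11) gives both inequalities. If $\lambda_1=\lambda_d$, then $L\le Cd\lambda_d$ and hence $L\le CL'$. □

*Proof:* (of Corollary (2.9)) A family of classes with total probability at least $1-\delta/4$ omits at most $m/4$ of the classes with $p_j\ge\delta/m$. Thus $m_{\delta/4}\ge m/4$. With $D=c(\delta/4)^CL$, (4.13) and (4.10) give
$$\log m\le R_*(D)+\log4\le R_*(D/16).$$
Apply Lemma (4.11). □

*Proof:* (of Theorem (2.10)) We first show that
$$p_l\sigma_l\le Cp_j\|\mu_j-\mu_i\|^2\qquad\text{whenever } j\ne l \text{ and } j\ne i.\tag{4.14}$$
By Lemma (4.2) there is a set $B^+\subseteq B_l$ with $P(B^+)\ge cp_l$ whose mean $\mu^+$ satisfies $\|\mu^+-\mu_l\|^2\ge c\sigma_l$. Split off $B^+$, and unite $B_j$ with $B_i$, or with $B_l\setminus B^+$ if $i=l$. For a set B with mean μ and any $y\in\Omega$ we have
$$\int_B\Delta(x,y)\,dP=\int_B\Delta(x,\mu)\,dP+P(B)\Delta(\mu,y).$$
So the new partition has loss at most $L-P(B^+)\Delta(\mu^+,\mu_l)+p_j\Delta(\mu_j,\mu_i)$. By hypothesis its loss is at least L. This proves (4.14).

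Let $p_j\le e^{-K}/2$ and $\rho=c\min_{i\ne j}\|\mu_i-\mu_j\|$, with c so small that $O(\mu_j,\rho)\cap\Omega\subseteq B_j$. This ball has Q-measure at most 1/2. By Latała's inequality in (5.2),
$$P(O(\mu_j,t\rho))\le Ctp_j\le p_j/2$$
for a small constant t. Hence $\nu_j\ge cp_j\rho^2$, and (4.14) gives $\nu_j\ge cp_l\sigma_l$ for every $l\ne j$. For fixed l this applies to all but at most $2e^K+1$ indices j. Summation yields
$$m\le C+\frac{CL}{p_l\sigma_l}.$$
Choose l from Lemma (4.12) with $\delta=1/16$, so that $D=cL$. Then $m\le Ck/p_l$, and therefore
$$\log m\le R_*(D)+Ck\le R_*(e^{-2C}D).$$
Lemma (4.11) proves the assertion on the loss.

For the gain we may assume $m\ge2$. Take $i=l$ in (4.14) and sum over $j\ne l$. This gives
$$(m-1)\,p_l\sigma_l\le C(J+\|\mu_l\|^2).$$
Use this inequality if $p_l\ge1/(2\sqrt m)$, and Corollary (4.9) otherwise. With $n=\lceil\log m\rceil$ we obtain $n\sigma_l\le C(J+\|\mu_l\|^2)$ for every l. Consequently
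$$\Lambda_n\le\sum_lp_l\big(\|\mu_l\|^2+n\sigma_l\big)\le CJ.\qquad\Box$$

## 5 Appendix: Some facts on log-concave measures

In this section Q is any distribution with a log-concave density q on $\mathbb R^d$. Unindexed constants are absolute.

(5.1) THEOREM *(Prékopa, [23]) Integrating a log-concave function over some of its variables gives a log-concave function of the remaining ones.*

(5.2) THEOREM *(Borell, [6]; Latała, [15]) If a ball satisfies $Q(O(x,r))\le b<1$, then $Q(O(x,tr))\le C_b\,t\,Q(O(x,r))$ for $0\le t\le1$. Let Z be the Euclidean norm of a nonzero affine map, and take norms with respect to Q. Then:*

1. $\|Z\|_4\le C\|Z\|_1$.
2. $Q(Z\le t\|Z\|_2)\le Ct$ *for all $t>0$.*
3. $\int_WZ^2dQ\ge c\,Q(W)^3\|Z\|_2^2$ *for every Borel set W.*

Part 1 is Borell's inequality. Part 2 follows from Latała's inequality for the image of Q under the affine map, since part 1 and the Paley–Zygmund inequality keep $Q(Z\le\|Z\|_2/2)$ away from 1. Part 3 follows from part 2 with $t=Q(W)/(2C)$.

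(5.3) THEOREM *(McCann, [19]) Let $V_0,V_1$ be convex sets of positive Q-measure, and let M be a positive definite matrix. There is a map $T:V_0\to V_1$, defined Q-almost everywhere, such that $(x-y)'M(Tx-Ty)\ge0$. With $T_sx=(1-s)x+sTx$, it satisfies*
$$\int_{(1-s)V_0+sV_1}\varphi\,dQ\ \ge\ \Big(\frac{Q(V_1)}{Q(V_0)}\Big)^s\int_{V_0}\varphi(T_sx)\,dQ$$
*for all Borel functions $\varphi\ge0$ and all $0\le s\le1$.*

In coordinates where $M=I$, this T is the Brenier map from $Q(\cdot|V_0)$ to $Q(\cdot|V_1)$. It satisfies $q(Tx)\det\nabla T(x)=q(x)\,Q(V_1)/Q(V_0)$ almost everywhere. The inequality is McCann's change of variables formula for $T_s$, combined with $\det\nabla T_s\ge(\det\nabla T)^s$ and $q(T_sx)\ge q(x)^{1-s}q(Tx)^s$.

(5.4) THEOREM *(Klartag and Lehec, [14]) We have $\sup q\le C^d\det(\mathrm{Cov}\,Q)^{-1/2}$.*

This is the solution of the slicing problem, in the form for densities which goes back to Ball, [3]. We use it only in Lemma (4.11). General background on log-concave distributions can be found in [17].
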